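# How Observation Costs Determine the Sample Complexity of ACNO-MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

In an action-contingent noiselessly observable MDP (ACNO-MDP), the agent sees the state only if it pays. For stationary tabular problems with $S$ states, $A$ actions, horizon $H$ and rewards in $[0,R]$, Nam, Fleming and Brunskill showed that $\tilde O(S^5A^2H^5R^3/\epsilon^3)$ episodes suffice to find an $\epsilon$-optimal policy. We determine the minimax number of episodes, for small $\epsilon$, at every observation cost $c\in[0,HR]$. It is $\tilde\Theta(SAH^2R^2D/\epsilon^2)$, where $D=\min\{S,1+c/R\}$ if unpaid steps give no feedback, and $D=\min\{S,1+Sc/R\}$ if they reveal a deterministic reward. The bounds match at constant confidence when $S\ge64$, $A\ge2$, $H\ge8\log_2S$, and $\epsilon$ is below $HRD/S$ by a polylogarithmic factor. The upper bound holds for every $\epsilon$ with an additional $\tilde O(S^2AHR/\epsilon)$ episodes. As in the earlier work, the algorithm calls an exact POMDP planner.

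**Table 1: Leading terms of sample complexity bounds for $R=1$.** Logarithms are omitted. The last two rows are tight under the conditions of Corollary 1.

| Algorithm | Setting | Sample complexity |
|---|---|---|
| Observe-then-Plan [1] | ACNO-MDP | $S^5A^2H^5/\epsilon^3$ |
| HOP-B [6] | hindsight POMDP, $Y$ observation symbols | $(SYH^5+SAH^4)/\epsilon^2$ |
| SSTP [8] | reward-free MDP | $S^2AH^2/\epsilon^2$ |
| MVP-Delayed [5], converted from regret | observations delayed by $d$ steps | $SAH^2\min\{S,d\}/\epsilon^2$ |
| Algorithm 1 | ACNO-MDP, no free feedback | $SAH^2\min\{S,1+c\}/\epsilon^2$ |
| Algorithm 1 | ACNO-MDP, visible deterministic rewards | $SAH^2\min\{S,1+Sc\}/\epsilon^2$ |

## 1 Introduction

A controller that must pay for measurements has two decisions to make at each step: what to do, and whether to look at the result. A treatment plan, for example, may include laboratory tests that cost far more than one day of treatment is worth. Nam, Fleming and Brunskill [1] model such problems as ACNO-MDPs. Their algorithm, *Observe-then-Plan*, pays for every observation during exploration and then plans in the estimated model.

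Their guarantee is polynomial, but it does not say how the cost affects the difficulty of learning. Since the learner may observe everything during training, one might expect no effect at all. However, expensive observations favor policies that act for long periods without seeing the state. Choosing among such policies requires more detailed knowledge of the transitions.

We make three contributions.

1. **An upper bound at all costs up to the largest return** (Theorem 1). It allows unknown random rewards, state-dependent costs and free side signals. It is stated in terms of a bound on the total reward, and it improves when a free observation would be worth less than its cost.
2. **Lower bounds that match for small $\epsilon$, up to logarithms** (Theorem 2). Without free feedback, the complexity grows linearly in the cost from $c=R$ to $c=R\min\{S,H\}$. ACNO-MDPs can therefore be harder than MDPs by a factor of order $\min\{S,H\}$.
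3. **A separation between feedback models.** If policies can see rewards on unpaid steps, the growth begins at $c=R/S$ and is complete at $c=R$. At that cost, and for small $\epsilon$, the two minimax rates differ by a factor of order $S$, up to logarithms. Free feedback makes learning harder because it enlarges the class of competing policies.

## 2 Related Work

**Costly and impaired observations.** Krale et al. [2] give an ACNO-MDP heuristic based on the value of measuring, a notion related to our Definition 2. Ryabchenko and Mou [3] study action-triggered observations in linear MDPs. Given an accurate estimate of a feature map, they obtain regret of order $\sqrt{d^3K/(1-\gamma)^3}$, where $d=SA$ in the tabular case. Lee et al. [6] treat POMDPs whose states are revealed after each training episode. These results do not determine how sample complexity depends on an observation cost.

The closest work is on delayed observations. Chen et al. [4] obtain regret polynomial in the delay, and Lee and Jamieson [5] obtain the optimal dependence. The upper bound of [5] takes a union bound over action sequences. Its lower bound uses a "CodeMDP" in which choosing an action sequence requires estimating an $\ell_1$ norm. We use both ideas. In our problem the agent chooses how long to go without observing, so a direct union bound costs a factor $H$ however cheap observations are. We avoid this by chaining over sequence lengths. For the lower bound, we must also stop the agent from profitably buying the hidden state.

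**Exploration and estimation.** Our exploration phase is reward-free in the sense of Jin et al. [7]. It combines the inverse-count bonuses of Ménard et al. [9] with a truncated model, as in Zhang et al. [8]. The variance argument follows the pattern of [10, 11]. The lower bound uses the tree of Domingues et al. [12] and the moment-matching method of [13, 14]. Guessing a hidden bit from a visible symbol also appears in the lower bound of [6].

## 3 Problem Setting

An episode has $H$ steps and starts in a known state $s_1$. At step $t$, the agent chooses a control action $a_t$ and an observation decision $o_t\in\{0,1\}$. The environment draws a next state $s_{t+1}$, a signal $y_{t+1}$ from a finite alphabet, and a reward in $[0,R]$. Their joint law is unknown and depends only on $(s_t,a_t)$. We write $p(s,a)$ for the law of the *outcome* $(s',y)$ and $r(s,a)$ for the mean reward.

The signal is free. If $o_t=1$, the agent pays $c(s_t,a_t)\in[0,c]$, where the cost function is known. It then sees $s_{t+1}$, the reward and the amount paid. The last two arrive together with the state, so they do not change optimal values. A policy chooses $(a_t,o_t)$ from its past choices, signals, observed states and payments.

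We call the setting **blind** if the signal is constant. This is the model analyzed in [1]. We say that **rewards are visible** if the signal is the reward.

The value $V^\pi$ is the expected total reward minus payments. Let $V_t^*(s)$ be the optimal value from step $t$ when the state is known to be $s$. Put $V^*_{H+1}=0$ and $V^*=V_1^*(s_1)$.

**Assumption 1.** The learner knows a number $B\ge\max\{R,c\}$ and an integer $\Gamma$ such that:

- $\sum_t r(s_t,a_t)\le B$ along every possible path of at most $H$ steps, from any state;
- each $p(s,a)$ has at most $\Gamma$ outcomes in its support.

For $c\le HR$ we can take $B=HR$. We can take $\Gamma=S$ in the blind setting, and also with visible deterministic rewards.

An unobserved initial state with known law $b_0$, as in [1], is covered by adding a start state whose transitions, rewards and costs are the $b_0$-averages. A discount factor $\gamma$ is covered by simulating termination with probability $1-\gamma$ after each step. Each reduction adds one state.

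**Definition 1** (Sample complexity). *The minimax sample complexity of a class is the least $K$ for which some learner, on every instance of the class, uses at most $K$ episodes and returns $\hat\pi$ with $V^{\hat\pi}\ge V^*-\epsilon$ with probability at least $1-\delta$.*

**Definition 2** (Value of a free observation). *A plan $w$ is a possibly empty sequence of pairs $(a,o)$ in which only the last pair may have $o=1$. For $t+|w|\le H+1$, let $Q_{t,w}(s)$ be the expected net reward of playing $w$ from $s_t=s$, plus the expectation of $V^*_{t+|w|}(s_{t+|w|})$. Define*
$$v=\max_{t,s,w}\,\bigl[Q_{t,w}(s)-V_t^*(s)\bigr].$$

If $w$ ends with a purchase or at the horizon, then $Q_{t,w}(s)$ is the value of a policy, so it is at most $V_t^*(s)$. Any other nonempty plan can be made to end with a purchase at cost at most $c$. The empty plan has $Q_{t,w}=V_t^*$. Hence $0\le v\le c$. With deterministic transitions, $v=0$ at every cost.

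## 4 Algorithm and Guarantees

Fix $K\ge2$ and $\delta\in(0,1)$, and set
$$\iota=\ln(8SAHK/\delta),\qquad m=8\Gamma\iota,\qquad L=3\lceil\log_2K\rceil.$$

Given visit counts $n(s,a)$ and empirical estimates $\hat p,\hat r$, the **stopped model** has rewards $\hat r$, the known costs, and transitions
$$\tilde p(s,a)=(1-u(s,a))\,\hat p(s,a)+u(s,a)\,\mathbf 1_\dagger,\qquad u(s,a)=\min\{1,m/n(s,a)\}.$$
Here $\mathbf 1_\dagger$ is the point mass on a new absorbing state $\dagger$ with no rewards or costs. Unvisited pairs have $u=1$ and $\hat r=0$.

Let $\Pi_L$ be the set of deterministic policies that make no further purchase once their payments in the episode reach $LB$. This cap never binds if $cH\le B$.

---
**Algorithm 1** Observe-then-Plan with a stopped model

**Input** $K,\delta,B,\Gamma$ and the cost function. **Output** a policy $\hat\pi$.

1. **Phase 1:** For $k=1,\dots,K$:
   - Build the stopped model from the data so far.
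   - By value iteration, find a Markov policy $\mu_k$ that maximizes the probability of reaching $\dagger$ within $H$ steps.
   - Run $\mu_k$ for one episode, buy every observation, and record the data.
2. **Phase 2:** Build the stopped model from all the data. Return a policy $\hat\pi\in\Pi_L$ of largest value in that model.

---

**Theorem 1.** *Under Assumption 1, let*
$$D_v=\begin{cases}\min\{\Gamma,\ 1+vH/B\}&\text{in the blind setting},\\ \min\{\Gamma,\ 1+\Gamma vH/B\}&\text{with arbitrary signals}.\end{cases}$$
*With probability at least $1-\delta$, Algorithm 1 returns a policy satisfying*
$$V^*-V^{\hat\pi}\le CB\left(\sqrt{\frac{SAD_v\,\iota^5}{K}}+\frac{SA\Gamma\iota^5}{K}\right),$$
*where $C$ is an absolute constant. Thus $\tilde O(SAB^2D_v/\epsilon^2+SA\Gamma B/\epsilon)$ episodes suffice.*

The algorithm does not need to know $v$. Apart from logarithms, the horizon enters only through $vH/B$.

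For the lower bound, consider instances with $S$ states, $A$ actions, horizon $H$, deterministic rewards in $[0,R]$, and the same cost $c$ for every observation. Put $\Lambda=\ln(SAH)$ and
$$D=\begin{cases}\min\{S,\ 1+c/R\}&\text{in the blind setting},\\ \min\{S,\ 1+Sc/R\}&\text{with visible rewards}.\end{cases}$$

**Theorem 2.** *There is an absolute constant $C_0$ with the following property. Let $S\ge64$, $A\ge2$, $H\ge8\log_2S$, $0\le c\le HR$ and $\delta\le1/4$. Suppose that $\epsilon\le HR/(C_0\Lambda)$ in the blind setting, or that $\epsilon\le HRD/(C_0S\Lambda^2)$ with visible rewards. Then the minimax sample complexity is at least*
$$\frac{SAH^2R^2D}{C_0\Lambda^3\epsilon^2}.$$
*This holds even if rewards are known, take values in $\{0,R/2,R\}$, and all states are shown for free during training.*

Take $B=HR$ and $\Gamma=S$ in Theorem 1. Then $D_v\le D$, and the additive term is at most $SAH^2R^2D/\epsilon^2$ when $\epsilon\le HRD/S$. This gives the following.

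**Corollary 1.** *Let $S,A,H,c$ be as in Theorem 2, let $\delta=1/4$, and let $\epsilon\le HRD/(C_0S\Lambda^2)$. In both settings, the minimax sample complexity is $\tilde\Theta(SAH^2R^2D/\epsilon^2)$.*

**Limitations.** We do not show that the additive term in Theorem 1 is necessary, so a gap remains for larger $\epsilon$. The results count episodes. They do not bound planning time or minimize the payments made during exploration.

## Appendix A. Proofs

### Appendix A.1 Proof of Theorem 1

We first outline the argument. Lemma 1 shows that after exploration, no policy is likely to reach $\dagger$. Lemmas 2 and 3 turn this into a bound on accumulated model error.

The main step is Lemma 4, which splits the $\alpha$-vectors of a policy by how far they look ahead. The part that looks about $2^j$ steps ahead requires a union bound whose logarithm is $\tilde O(2^j)$. For a near-optimal policy, its total variance is only about $BvH/2^j$, so the two factors of $2^j$ cancel. Lemma 5 shows that the spending cap loses little.

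**Proof.** Rescale so that $B=1$, and put $G=L+2$. Then $G\ge5$ and $G=O(\iota)$. A policy in $\Pi_L$ pays at most $L+1$, so its suboptimality is at most $G$. The theorem is therefore immediate if $\Gamma>K$, and we assume $\Gamma\le K$.

Draw in advance an independent sequence of samples for each pair $(s,a)$. Let $\hat p_n,\hat r_n$ be the estimates from its first $n$ samples. For a distribution $q$, write $qf$ and $\sigma_q(f)$ for the mean and standard deviation of $f$.

For integers $0\le j\le\log_2\Gamma$, let $\mathcal F_j$ consist of the functions $V_t^*$ and $Q_{t,w}-Q_{t,w'}$, where $2\le t\le H+1$ and $|w|,|w'|<2^{j+1}$. These functions of the next state do not depend on the data. They lie in $[-2,2]$, because $Q_{t,w}\in[-1,1]$. Also,
$$|\mathcal F_j|\le H(2A)^{2^{j+2}}\le e^{5\cdot2^j\iota}.$$
Put $x_j=8\cdot2^j\iota$.

Let $u_k$ be the stopping probabilities before episode $k$. For a Markov policy $\mu$ run in the true model, define
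$$W_k(\mu)=\mathbb E^\mu\Bigl[1-\prod_{t=1}^H\bigl(1-u_k(s_t,a_t)\bigr)\Bigr].$$
Let $U_k\in[0,1]$ be the realized value of the bracket in episode $k$. Its conditional mean given the past is $W_k(\mu_k)$.

There are four failure events, in which $1\le n\le KH$:
$$\begin{aligned}
F^{\rm KL}&=\{\exists s,a,n:\ \mathrm{KL}(\hat p_n\|p)>2\Gamma\iota/n\},\\
F^{T}&=\{\exists s,a,n,j,\ f\in\mathcal F_j:\ |\hat p_nf-pf|>\sigma_p(f)\sqrt{2x_j/n}+3x_j/n\},\\
F^{R}&=\{\exists s,a,n:\ |\hat r_n-r|>\sqrt{2rx_0/n}+x_0/n\},\\
F^{\rm Explore}&=\Bigl\{\textstyle\sum_kW_k(\mu_k)>2\sum_kU_k+2\iota\Bigr\}.
\end{aligned}$$

Fix $(s,a,n)$. The method of types gives $\Pr(\mathrm{KL}(\hat p_n\|p)>x)\le(n+1)^\Gamma e^{-nx}$ [15, Theorem 11.2.1]. So the first event occurs at $(s,a,n)$ with probability at most $e^{-\iota}$. Bernstein's inequality gives $\sum_j2e^{-3\cdot2^j\iota}\le e^{-\iota}$ for the second. It gives $2e^{-8\iota}\le e^{-\iota}$ for the third, since a reward has variance at most $r$. By a union bound, each of the first three events has probability at most $\delta/8$.

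For $U\in[0,1]$, convexity gives $\mathbb Ee^{-U}\le e^{-\mathbb EU/2}$. Hence $\exp\sum_k(W_k(\mu_k)/2-U_k)$ has mean at most one, and $\Pr(F^{\rm Explore})\le e^{-\iota}$.

With probability at least $1-\delta$, none of the four events occurs. We assume this in Lemmas 1–4.

Write $\Delta(\pi)=V^*-V^\pi$, and let $\tilde V^\pi$ be the value in the final stopped model. Lemma 5 gives $\pi^\circ\in\Pi_L$ with $\Delta(\pi^\circ)\le1/K$. Since $\tilde V^{\hat\pi}\ge\tilde V^{\pi^\circ}$, Lemma 4 gives
$$\Delta(\hat\pi)\le\Delta(\pi^\circ)+\bigl(\tfrac12\Delta(\pi^\circ)+\xi\bigr)+\bigl(\tfrac12\Delta(\hat\pi)+\xi\bigr),$$
with $\xi$ as in that lemma. Thus $\Delta(\hat\pi)\le3/K+4\xi$, which is the claimed bound. $\square$

We begin the lemmas with the exploration phase. Below, $\tilde{\mathbb E}$ denotes expectation in a stopped model, which is the final one unless stated otherwise. Sums under $\tilde{\mathbb E}$ run over the steps $t\le H$ with $s_t\ne\dagger$.

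**Lemma 1.** *Every policy satisfies $\tilde{\mathbb E}\sum_tu(s_t,a_t)\le\eta$, where $\eta=288SAm\iota/K$.*

**Proof.** The left side is the probability of reaching $\dagger$. It is maximized by a Markov policy that sees the state, so it suffices to consider such policies. Let $\tilde W_k(\mu)$ be this probability in the stopped model before episode $k$. The final model has index $K+1$.

The quantity $W_k(\mu)$ is the same probability under the kernel $(1-u_k)p+u_k\mathbf 1_\dagger$. The KL divergence of the stopped kernel from this kernel is zero when $u_k=1$. Otherwise it is
$$(1-u_k)\,\mathrm{KL}(\hat p\|p)\le2\Gamma\iota/n=u_k/4.$$
By the chain rule, the divergence between the two trajectory laws is at most $\tilde W_k(\mu)/4$. Data processing and the inequality $\|\sqrt q-\sqrt{q'}\|_2^2\le\mathrm{KL}(q\|q')$ give
$$\Bigl(\sqrt{\tilde W_k(\mu)}-\sqrt{W_k(\mu)}\Bigr)^2\le\tfrac14\tilde W_k(\mu),\qquad\text{so}\qquad\tfrac14\tilde W_k\le W_k\le\tfrac94\tilde W_k.\tag{1.1}$$
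Since $W_k(\mu)$ is nonincreasing in $k$, for every $k\le K$ we have
$$\max_\mu\tilde W_{K+1}(\mu)\le4\max_\mu W_k(\mu)\le9\tilde W_k(\mu_k)\le36W_k(\mu_k).\tag{1.2}$$

Let $n_k(s,a)$ count visits before episode $k$, and let $z_k(s,a)$ count visits during it. Then $U_k\le\sum_{s,a}\min\{1,u_kz_k\}$. For a fixed pair, the first episode that visits it contributes at most one. Each later episode contributes at most
$$m\min\{1,z_k/n_k\}\le2m\ln(n_{k+1}/n_k).$$
These terms telescope, so $\sum_kU_k\le SA(1+2m\iota)\le3SAm\iota$. Averaging (1.2) over $k$ and excluding $F^{\rm Explore}$ gives the bound $36(6SAm\iota+2\iota)/K\le\eta$. $\square$

We next bound the error of one transition. Extend each function of the outcome by $f(\dagger)=0$. Call $f$ **$\lambda$-accurate** at $(s,a)$ if, at that pair,
$$|\tilde pf-pf|\le4\sqrt{\lambda u}\;\sigma_{\tilde p}(f)+8Gu.\tag{2.1}$$

**Lemma 2.** *At every pair, each $f$ with $|f|\le G$ is $1$-accurate, and each $f\in\mathcal F_j$ is $(2^j/\Gamma)$-accurate.*

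**Proof.** Both claims are immediate if $u=1$. Otherwise,
$$\|\sqrt{\tilde p}-\sqrt p\|_2\le\|\tilde p-\hat p\|_1^{1/2}+\mathrm{KL}(\hat p\|p)^{1/2}\le\sqrt{2u}+\sqrt{u/4}\le2\sqrt u.$$
Let $g=f-\tilde pf$, so that $|g|\le2G$. Summing over outcomes, including $\dagger$,
$$pf-\tilde pf=\sum(\sqrt p-\sqrt{\tilde p})^2g+2\sum(\sqrt p-\sqrt{\tilde p})\sqrt{\tilde p}\,g.$$
Cauchy–Schwarz proves the first claim.

The triangle inequality also gives $\sigma_p(f)\le\|\sqrt p\,g\|_2\le\sigma_{\tilde p}(f)+4G\sqrt u$. For $f\in\mathcal F_j$ and $\lambda=2^j/\Gamma\le1$, we have $x_j/n=\lambda u$ and $|\tilde pf-\hat pf|\le Gu$. Excluding $F^T$, we obtain
$$|\tilde pf-pf|\le\sqrt{2\lambda u}\,\bigl(\sigma_{\tilde p}(f)+4G\sqrt u\bigr)+3u+Gu,$$
which implies (2.1). $\square$

We now add these errors along an episode. Fix $\pi\in\Pi_L$. The full history $h_t$ lists all states and signals up to time $t$, including unobserved states. It determines $(a_t,o_t)$. Every history of the stopped model that avoids $\dagger$ is also possible in the true model.

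A **process** $X$ is a sequence of functions $X_t(h_t)$, with $X_{H+1}=0$ and with $X_t=0$ once $\dagger$ is reached. Given $h_t$, regard $X_{t+1}$ as a function of the next outcome. Define its drift and its model error by
$$d_t=X_t-pX_{t+1},\qquad e_t=\tilde pX_{t+1}-pX_{t+1},$$
and put
$$\operatorname{Dr}(X)=\tilde{\mathbb E}\sum_t|d_t|,\qquad\operatorname{Err}(X)=\tilde{\mathbb E}\sum_t|e_t|.$$
Both are seminorms in $X$. Telescoping gives
$$\tilde{\mathbb E}\sum_td_t=X_1+\tilde{\mathbb E}\sum_te_t.\tag{3.1}$$
With $d_t^-=\max\{-d_t,0\}$, it follows that
$$\operatorname{Dr}(X)\le X_1+\operatorname{Err}(X)+2\,\tilde{\mathbb E}\sum_td_t^-.\tag{3.2}$$

**Lemma 3.** *Suppose $|X_t|\le G$ and $\lambda\le1$. If $X_{t+1}$ is $\lambda$-accurate at $(s_t,a_t)$ for every $h_t$, then*
$$\operatorname{Err}(X)\le12\sqrt{G\eta\lambda\operatorname{Dr}(X)}+48G\eta.$$

**Proof.** Let $\Sigma=\tilde{\mathbb E}\sum_t\sigma^2_{\tilde p}(X_{t+1})$. Since $X_{H+1}=0$,
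$$\Sigma\le\tilde{\mathbb E}\sum_t\bigl[X_t^2-(\tilde pX_{t+1})^2\bigr]\le2G\bigl(\operatorname{Dr}(X)+\operatorname{Err}(X)\bigr).$$
By (2.1), Cauchy–Schwarz and Lemma 1,
$$\operatorname{Err}(X)\le4\sqrt{\lambda\eta\Sigma}+8G\eta\le\sqrt{32G\eta\lambda\operatorname{Dr}(X)}+\sqrt{32G\eta\operatorname{Err}(X)}+8G\eta.$$
The middle term is at most $\operatorname{Err}(X)/2+16G\eta$. Rearranging proves the lemma. $\square$

We can now bound the evaluation error of all capped policies at once. The bound is smaller for better policies.

**Lemma 4.** *Every $\pi\in\Pi_L$ satisfies $|\tilde V^\pi-V^\pi|\le\Delta(\pi)/2+\xi$, where $\xi$ does not depend on $\pi$ and*
$$\xi=O\Bigl(\sqrt{SAD_v\iota^5/K}+SA\Gamma\iota^5/K\Bigr).$$

**Proof.** Write $\Delta=\Delta(\pi)$.

*Step 1: reduction to $\alpha$-vectors.* Let $\alpha_t(h_t)$ be the true expected net reward of $\pi$ from step $t$ onward. Then $|\alpha_t|\le G$, and the drift of $\alpha$ is $r(s_t,a_t)-o_tc(s_t,a_t)$.

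Excluding $F^R$ gives $|\hat r-r|\le\sqrt{2ru/\Gamma}+u$ when $u<1$, and this bound is trivial when $u=1$. Assumption 1 gives $\tilde{\mathbb E}\sum_tr\le1$. By (3.1), Cauchy–Schwarz and Lemma 1,
$$|\tilde V^\pi-V^\pi|\le\operatorname{Err}(\alpha)+\sqrt{2\eta/\Gamma}+\eta.\tag{4.1}$$
Since $\operatorname{Dr}(\alpha)\le G$, Lemma 3 with $\lambda=1$ gives
$$\operatorname{Err}(\alpha)\le12G\sqrt\eta+48G\eta.\tag{4.2}$$
As $\eta=O(SA\Gamma\iota^2/K)$, this proves the lemma when $D_v=\Gamma$. It remains to obtain the other term in the minimum defining $D_v$.

*Step 2: decomposition by look-ahead.* Put $J=\lfloor\log_2\Gamma\rfloor$ in the blind setting, and $J=0$ otherwise. For $0\le j\le J$, call a time $t$ a **$j$-cut** if
$$2^j\text{ divides }t-1,\qquad\text{or}\qquad o_{t-1}=1,\qquad\text{or}\qquad t=H+1.$$
Let $\tau_j(t)$ be the first $j$-cut at or after $t$. With expectations in the true model, define
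$$X_t^*=V_t^*(s_t),\qquad g_t=X^*_t-\alpha_t,\qquad\beta^j_t=\mathbb E\bigl[g_{\tau_j(t)}\mid h_t\bigr].$$
An agent who knows $s_t$ can imitate the continuation of $\pi$. Hence $g_t$ and $\beta_t^j$ lie in $[0,G]$. Every time is a $0$-cut, so $\beta^0=g$. Time 1 is always a cut, so $\beta_1^j=\Delta$.

Set $X^j=\beta^j-\beta^{j+1}$ for $j<J$, and $X^J=\beta^J$. Then $|X^j_t|\le G$ and
$$\alpha=X^*-\sum_{j=0}^JX^j,\qquad\beta^j=\sum_{i=j}^JX^i.$$
Therefore $Z=\operatorname{Err}(X^*)+\sum_j\operatorname{Err}(X^j)$ bounds $\operatorname{Err}(\alpha)$ and every $\operatorname{Err}(\beta^j)$.

*Step 3: accuracy of the parts.* By Lemma 2, $X^*_{t+1}$ is $(1/\Gamma)$-accurate and $X^J_{t+1}$ is $1$-accurate.

Now let $j<J$, so that the setting is blind. Given $h_t$, let $w_j$ be the plan played at steps $t+1,\dots,\tau_j(t+1)-1$. It has length less than $2^j$, and it does not depend on $s_{t+1}$ or on later states. Indeed, it is empty if $o_t=1$, and otherwise the policy learns nothing before its next purchase. The same holds at level $j+1$.

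By the definition of $\alpha$, we have $\beta^j_{t+1}=Q_{t+1,w_j}(s_{t+1})-\alpha_{t+1}$. Hence
$$X^j_{t+1}=\bigl(Q_{t+1,w_j}-Q_{t+1,w_{j+1}}\bigr)(s_{t+1}).$$
This function belongs to $\mathcal F_j$, so it is $(2^j/\Gamma)$-accurate.

*Step 4: drift of the parts.* The drift of $\beta^j$ is zero at times that are not $j$-cuts. At a $j$-cut $t\le H$, let $\tau=\tau_j(t+1)$, and let $w$ be the plan played at steps $t,\dots,\tau-1$. Both are determined by $h_t$: for $j=0$ the plan has one step, and for $j>0$ the setting is blind. The drift is
$$g_t-\mathbb E[g_\tau\mid h_t]=V^*_t(s_t)-Q_{t,w}(s_t)\ge-v.$$
It is nonnegative if $w$ ends with a purchase or at the horizon. A negative drift therefore requires $2\le\tau\le H$ with $2^j$ dividing $\tau-1$.

Distinct cuts on a path have distinct values of $\tau$. Thus $\sum_td_t^-\le vH/2^j$ on every path, including paths that end in $\dagger$. By (3.2), $\operatorname{Dr}(\beta^j)\le\Delta+Z+2vH/2^j$. Consequently,
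$$\operatorname{Dr}(X^j)\le2(\Delta+Z)+3vH/2^j\qquad(0\le j\le J).\tag{4.3}$$

The drift of $X^*$ is $V_t^*(s_t)-Q_{t,(a_t,0)}(s_t)+r(s_t,a_t)\ge-v$. So (3.2) also gives
$$\operatorname{Dr}(X^*)\le1+Z+2vH.\tag{4.4}$$

*Step 5: summation.* Put $\kappa=\Gamma/2^J$ and $J'=J+2=O(\iota)$. In the blind setting $1\le\kappa<2$, and otherwise $\kappa=\Gamma$. By Step 3, (4.3) and (4.4), each of the $J'$ parts satisfies, with its own $\lambda$,
$$\lambda\operatorname{Dr}\le2(\Delta+Z)+3(1+\kappa vH)/\Gamma.$$
Summing Lemma 3 over the parts gives
$$Z\le12J'\sqrt{2G\eta(\Delta+Z)}+12J'\sqrt{3G\eta(1+\kappa vH)/\Gamma}+48J'G\eta.$$
The first term is at most $(\Delta+Z)/3+216J'^2G\eta$. Therefore
$$Z\le\frac\Delta2+O\left(\sqrt{\frac{SA(1+\kappa vH)\iota^5}{K}}+\frac{SA\Gamma\iota^5}{K}\right).\tag{4.5}$$
Substituting the smaller of (4.2) and (4.5) into (4.1) completes the proof. $\square$

Finally, we justify planning over $\Pi_L$.

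**Lemma 5.** *Some $\pi^\circ\in\Pi_L$ has $\Delta(\pi^\circ)\le1/K$.*

**Proof.** By backward induction, there is a deterministic optimal policy that continues optimally after every purchase. At the start, and after each purchase, its expected future payments are at most one. This is because its future value is nonnegative and its expected future reward is at most one.

When its payments first reach $3i$, they are at most $3i+1$. By Markov's inequality, they then reach $3(i+1)$ with conditional probability at most $1/2$. They therefore reach $L$ with probability at most $2^{-L/3}\le1/K$.

Let $\pi^\circ$ follow this policy until its payments reach $L$, and then repeat a fixed action without observing. On that event, the change loses at most one in expectation. $\square$

### Appendix A.2 Proof of Theorem 2

Rescale so that $R=1$. Apart from the parameters of Theorem 2, notation in this subsection is local.

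The construction builds on the $\ell_1$ idea of [5]. The agent repeatedly selects an arm. With a small probability $q$, this starts a trial in which it must guess a hidden sign. Trials are rare enough that buying the state does not pay. The value of an arm is then a weighted $\ell_1$ norm of $d$ unknown biases.

**The instances.** Give each action a sign, using both signs. Take a binary tree of depth $k=\lfloor\log_2(S/8)\rfloor$, rooted at the initial state. The sign of the action selects a child. An *arm* is a leaf together with an action, so there are $N=2^kA\ge\max\{16,SA/16\}$ arms.

Arm $j$ has a parameter $\theta_{ji}\in[-1,1]$ for each of $d$ labels $i$. Pulling it starts a **trial** with probability $q$. A trial draws a uniform label $i$ and a sign $\sigma\in\{-1,+1\}$ with mean $\theta_{ji}$. If there is no trial, we set $\sigma=0$.

The process then moves toward a *guess state*. There, if $\sigma=0$, it returns to the root. Otherwise it enters an absorbing state, with reward 1 per step if the sign of the action equals $\sigma$, and reward 0 if not. All other rewards are $1/2$ unless specified below. We use three variants.

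- **Countdown** (blind). Labels are $1,\dots,d$. The pull leads to $(i,\sigma)$ in a trial and to $(d,0)$ otherwise. The first coordinate decreases by one each step, and the states $(1,\sigma)$ are the guess states. A cycle from root to root has length $\ell=k+1+d$.
- **Display** (visible rewards). Labels are bit strings of length $\log_2d$. The pull leads to $(i,\sigma)$, with $i$ uniform also when $\sigma=0$. Each step pays the first remaining bit as its reward and deletes that bit. States with an empty string are the guess states. Here $\ell=k+2+\log_2d$.
- **Forced** (either setting). This is Countdown with $d=1$ and $\theta_{j1}\ge0$, except that every guess is treated as $+1$.

We will choose $d\le S/12$ and $\ell\le H/4$. There are then at most $S/4+6d+2\le S$ states, and we pad with unreachable ones.

Let $T=\lceil H/\ell\rceil$. Put $q=1/(2T)$ in Forced, and $q=\min\{1/(2T),2c/H\}$ in the other variants. An episode contains at most one trial, and contains one with probability at most $\rho=qT\le1/2$.

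Let $w_{ti}\in[0,H/2]$ be half the number of steps remaining after the guess for label $i$ in cycle $t$. Set it to zero if that guess falls after the horizon. Define
$$\omega_t=q(1-q)^{t-1},\qquad\bar w_t=\frac1d\sum_iw_{ti},\qquad W=\sum_{t=1}^T\omega_t\bar w_t,\qquad\phi_t(j)=\frac1d\sum_iw_{ti}|\theta_{ji}|.$$
At least $\lfloor H/(2\ell)\rfloor\ge T/5$ cycles finish by time $H/2$. Each of them has $\bar w_t\ge H/4$ and $\omega_t\ge q/2$. Hence
$$W\ge\rho H/40.\tag{L.1}$$

For a policy $\pi$, let $\pi_t(j)$ be the probability that it pulls arm $j$ in cycle $t$, given no earlier trial. This does not depend on $\theta$. Neither do the weights
$$x_j(\pi)=\frac1W\sum_t\omega_t\bar w_t\,\pi_t(j),$$
which sum to at most one.

**The priors.** We use the following result of Cai and Low [14, Lemma 1 and the remark after it]. For each even $m>0$, there are probability measures $\nu_0,\nu_1$ on $[-1,1]$ with equal moments through order $m$ and
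$$g:=\int|x|\,d\nu_1-\int|x|\,d\nu_0=2\delta_m.$$
Here $\delta_m$ is the best uniform error in approximating $|x|$ on $[-1,1]$ by polynomials of degree at most $m$, and $m\delta_m$ tends to a positive constant.

For Countdown and Display, take $m=2\lceil\Lambda\rceil$, so that $g=\Omega(1/\Lambda)$. For Forced, let $\nu_0,\nu_1$ be the point masses at 0 and 1, with $m=0$ and $g=1$. In all cases $d\le100^m$. Set
$$z=\frac{200\epsilon}{g\rho H}.$$
Under $\mathbb P_0$, all $\theta_{ji}/z$ are independent with law $\nu_0$. Under $\mathbb P_j$, the parameters of arm $j$ use $\nu_1$ instead.

**Proof of Theorem 2.** Let $C_1$ be a large absolute constant. We choose the variant as follows.

1. If $D\le C_1\Lambda^3$, use Forced. Then $\ell\le\log_2S$ and $\rho=1/2$.
2. If $D>C_1\Lambda^3$ and the setting is blind, use Countdown with $d=\lfloor\min\{S/12,c/8\}\rfloor$. Then $d\ge D/24\ge k+1$. Hence $\ell\le2d\le c/4\le H/4$ and $\rho=1/2$.
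3. If $D>C_1\Lambda^3$ and rewards are visible, use Display, with $d$ the largest power of two at most $S/12$. Then $d\ge S/24$ and $\ell\le2\log_2S\le H/4$. Since $D\le2S\min\{1,c\}$, we have $\rho\ge\min\{1/2,2c/\ell\}\ge D/(4S\Lambda)$.

In each case, the condition on $\epsilon$ gives $z\le1$ when $C_0$ is large. Moreover,
$$dg^2\rho=\Omega(D/\Lambda^3).\tag{L.2}$$

Fix $j$ and put $\zeta=zgH/400$. Under $\mathbb P_j$, call $\theta$ *typical* if every $\phi_t(j')$ is within $\zeta$ of its prior mean. In Forced this always holds. In the other variants, Hoeffding's inequality bounds the probability that it fails by
$$2NT\exp(-dg^2/20000)\le0.01.$$
The last inequality holds for large $C_1$, since $NT\le e^\Lambda$ and $d\ge C_1\Lambda^3/24$.

The prior mean of $\phi_t(j)$ exceeds that of any other arm by $\bar w_tzg$. Suppose that $\theta$ is typical and $x_j(\pi)\le1/2$. Lemma 6, the bound $\sum_t\omega_t\le\rho$ and (L.1) give
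$$V^*-V^\pi\ge\bigl(1-x_j(\pi)\bigr)zgW-2\zeta\rho\ge zg\rho H\Bigl(\frac1{80}-\frac1{200}\Bigr)>\epsilon.$$
A learner that succeeds with probability at least $3/4$ on every instance therefore has $\mathbb P_j(x_j(\hat\pi)>1/2)\ge0.74$ for every $j$.

Let $n=\lfloor10^{-4}d/z^2\rfloor$. Let $T_j$ count the training trials on arm $j$, and define
$$E_j=\{x_j(\hat\pi)>1/2\}\cup\{T_j>n\}.$$
Draw the list of trial outcomes $(i,\sigma)$ for each arm in advance. The event $E_j$ is determined by the first $n$ entries of list $j$ and by the remaining randomness of the interaction. That remaining randomness is independent of list $j$, and has the same law under $\mathbb P_0$ and $\mathbb P_j$. Lemma 7 thus gives $\mathbb P_0(E_j)\ge0.72$.

At most one arm has $x_j(\hat\pi)>1/2$, and $\sum_j\mathbb E_0T_j\le K\rho$. By Markov's inequality,
$$0.72N\le\sum_j\mathbb P_0(E_j)\le1+\frac{K\rho}{n+1}.$$
Since $N\ge16$,
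$$K\ge\frac{N(n+1)}{2\rho}=\Omega\left(\frac{SAH^2\,dg^2\rho}{\epsilon^2}\right).$$
Together with (L.2), this proves the theorem. $\square$

It remains to prove the two lemmas. The first shows that purchases cannot make up for choosing the wrong arm.

**Lemma 6.** *For every policy $\pi$ and every arm $j$,*
$$V^\pi\le\frac H2+\sum_t\omega_t\sum_{j'}\pi_t(j')\phi_t(j'),\qquad V^*\ge\frac H2+\sum_t\omega_t\phi_t(j).$$

**Proof.** Outside the absorbing states, the expected reward per step is $1/2$. This includes Display, whose bits are uniform. A trial with label $i$ in cycle $t$ adds $w_{ti}$ to the baseline $H/2$ if the guess is correct, and subtracts $w_{ti}$ otherwise.

Condition on the policy's private randomness and on a history with no trial, up to the choice to pull arm $j'$ in cycle $t$. We show that the expected gain over the baseline from this cycle, net of its payments, is at most $q\phi_t(j')$.

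In Forced, the expected gain before payments equals $q\phi_t(j')$.

In Countdown, the policy learns nothing until its first purchase. So whether it buys at any step from the pull to the end of the cycle is already determined. If it does, its net gain is at most $qH/2-c\le0$. If it does not, it plays a fixed action sequence. This fixes a guess $b_i\in\{-1,+1\}$ for each label, and the gain is
$$\frac qd\sum_iw_{ti}b_i\theta_{j'i}\le q\phi_t(j').$$

In Display, condition also on the label $i$. The signals before the guess do not depend on $\sigma$. Whether the policy buys at the pull or at a later step before the guess is therefore determined. If it does, its net gain is at most $qH/2-c\le0$. Otherwise its guess is fixed, and its gain is at most $qw_{ti}|\theta_{j'i}|$. Averaging over $i$ gives the same bound.

Cycle $t$ is reached without a trial with probability $(1-q)^{t-1}$. Summing over cycles and discarding all other payments proves the first inequality.

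For the second, use the policy that never buys, always pulls arm $j$, and guesses the sign of $\theta_{ji}$ for label $i$. In Countdown, it plays that sign $i$ steps after the pull. In Display, it reads $i$ from the rewards. $\square$

The last lemma shows that $n$ trials reveal little about which prior generated an arm.

**Lemma 7.** *If $nz^2/d\le10^{-4}$, the laws of the first $n$ trial outcomes of arm $j$ under $\mathbb P_0$ and $\mathbb P_j$ are within $0.02$ in total variation.*

**Proof.** The labels have the same law under both priors. Condition on them, and let $n_i$ count label $i$. Signs with different labels are independent. For $b\in\{0,1\}$, the signs with label $i$ have density
$$\int\prod_{l=1}^{n_i}(1+zx\sigma_l)\,d\nu_b(x)=\sum_{I\subseteq\{1,\dots,n_i\}}z^{|I|}\Bigl(\int x^{|I|}\,d\nu_b\Bigr)\prod_{l\in I}\sigma_l$$
with respect to uniform signs.

The products $\prod_{l\in I}\sigma_l$ are orthonormal. The moments of $\nu_0$ and $\nu_1$ agree through order $m$ and otherwise differ by at most two. By Cauchy–Schwarz, the total variation distance for label $i$ is at most
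$$\Bigl(\sum_{l>m}\binom{n_i}{l}z^{2l}\Bigr)^{1/2}.$$
Now $\mathbb E\binom{n_i}{l}=\binom nl d^{-l}\le(n/d)^l$. Summing over labels and applying Jensen's inequality bounds the full distance by
$$d\Bigl(\sum_{l>m}10^{-4l}\Bigr)^{1/2}\le\sqrt2\,d\,100^{-m-1}\le0.02.\qquad\square$$
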